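# Anytime-Valid Conformal Risk Control under Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction controls the average error of a prediction set whenever the data are exchangeable. Its stronger guarantees, which bound the error given the calibration data, are proved for i.i.d. data. In this paper, we ask whether they survive when a growing calibration sequence is only exchangeable. In general they do not: a method can be anytime-valid under every i.i.d. law and still fail with probability close to one under a mixture of two such laws. We show that this cannot happen to a method that selects its threshold using ranks. If such a method fails with probability $\delta$ on i.i.d. continuous scores, then it fails with probability at most $e\delta$ on every infinite exchangeable sequence. The constant $e$ is optimal. We obtain the same factor for general bounded losses with stitched correction terms, and we give a version for exchangeable sequences of finite length.

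## 1 Introduction

A prediction set $\mathcal C(X)$ expresses uncertainty about an outcome $Y$. Split conformal prediction builds such a set $\mathcal C_n(X)$ from calibration data $\mathcal D_n=(X_i,Y_i)_{i=1}^n$, so that

$$
\mathbb P\big(Y_{n+1}\notin\mathcal C_n(X_{n+1})\big)\le\alpha .
$$

Much of its appeal is that this bound needs only exchangeability (Vovk et al., 2005).

The bound averages over $\mathcal D_n$, whereas a user has one realized calibration set, which often keeps growing. Hultberg et al. (2026a) therefore require that, with probability at least $1-\delta$,

$$
\mathbb P\big(Y_{n+1}\notin\mathcal C_n(X_{n+1})\mid\mathcal D_n\big)\le\alpha\quad\text{for all }n. \tag{1}
$$

They achieve this for i.i.d. data. Some assumption beyond exchangeability of $n+1$ points is needed, since the first $n$ points may determine the last. But (1) concerns an infinite sequence, which makes it natural to ask whether exchangeability of that sequence is enough.

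By de Finetti's theorem, such a sequence is i.i.d. given a random distribution $P$. The i.i.d. theory thus controls the miscoverage rate under $P$. The left side of (1), however, is the *posterior mean* of that rate. A small posterior probability of a violation can push the mean above $\alpha$, and an efficient method leaves only a vanishing margin to absorb it.

We determine the cost of this effect. Our contributions are the following:

1. For every rank-based method, exchangeability multiplies the failure probability by at most $e$. The bound is nonasymptotic and covers an infinite horizon. It rests on a new property of i.i.d. guarantees: control at the single level $\alpha$ implies a time-uniform exponential tail bound for the risk.
2. For general losses in $[0,B]$ and $\alpha\le B/2$, the method of Hultberg et al. (2026a) is valid under exchangeability when run with $\delta/e$.
3. We show that $e$ cannot be lowered. Without the restriction to ranks, no finite factor exists.

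## 2 Problem Formulation

The points $(X_i,Y_i)$ take values in a standard Borel space and are exchangeable. The sequence is infinite unless a length $N$ is specified.

### 2.1 Risk of a Prediction Set

Consider nested sets $\mathcal C_\lambda$, where $\lambda$ ranges over a closed interval of the extended real line with right endpoint $\lambda_{\max}$. The losses

$$
L_i(\lambda)=\ell(\mathcal C_\lambda(X_i),Y_i)\in[0,B]
$$

are nonincreasing and right-continuous in $\lambda$. We fix $\alpha\in(0,B)$ and assume $L_i(\lambda_{\max})\le\alpha$.

A method selects a threshold $\lambda_n$ from $\mathcal D_n$, possibly using independent randomization. Let $\mathcal F_n$ be generated by $\mathcal D_n$ and the randomization used so far. The *sample-conditional risk* is

$$
\rho_n=\mathbb E[L_{n+1}(\lambda_n)\mid\mathcal F_n].
$$

Write $R_P(\lambda)$ for the mean loss under a distribution $P$. If $P$ is the random distribution in de Finetti's theorem, then

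$$
\rho_n=\mathbb E[R_P(\lambda_n)\mid\mathcal F_n]. \tag{2}
$$

For i.i.d. data this reduces to $R_P(\lambda_n)$.

### 2.2 Corrections and Rank-Based Methods

Given deterministic corrections $\gamma_n\ge0$, conformal risk control selects

$$
\boxed{\lambda_n=\inf\Big\{\lambda:\ \frac1n\sum_{i=1}^nL_i(\lambda)\le\alpha-\gamma_n\Big\},} \tag{3}
$$

with $\lambda_n=\lambda_{\max}$ if the set is empty. To obtain sets that shrink over time, one takes the running minimum of these thresholds.

**Example 2.1.** Let $\alpha\le B/2$ and $v=\alpha(B-\alpha)$. The correction of Hultberg et al. (2026a) is

$$
\gamma_n=1.44\sqrt{\frac vn\Big(2\log\Big(1+\log_2\frac{\max\{n,m^*\}}{m^*}\Big)+\log\frac{\pi^2}{6\delta}\Big)}, \tag{4}
$$

where $m^*=\lceil1.44^2v\alpha^{-2}\log(\pi^2/(6\delta))\rceil$.

In conformal prediction, $\mathcal C_\lambda(x)=\{y:s(x,y)\le\lambda\}$, and the miscoverage loss is $L_i(\lambda)=\mathbf 1\{S_i>\lambda\}$ with scores $S_i=s(X_i,Y_i)$. Let $\mathcal R_n\subseteq\mathcal F_n$ be generated by the relative ranks of $S_1,\dots,S_n$ and an independent random seed. Ties are broken by independent uniform variables.

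**Definition 2.2.** A method for the miscoverage loss is *rank-based* if $\lambda_n$ is the $J_n$-th largest of $S_1,\dots,S_n$, where $J_n\in\{0,\dots,n\}$ is $\mathcal R_n$-measurable. The value $J_n=0$ means $\lambda_n=+\infty$.

**Example 2.3.** For the miscoverage loss, every method of the form (3) is rank-based, with $J_n=\max\{0,\lfloor n(\alpha-\gamma_n)\rfloor+1\}$. So is its running minimum. The class also contains path-dependent methods, such as those that apply one fixed betting test to the binary losses at every real threshold.

### 2.3 Anytime Validity under Exchangeability

**Definition 2.4.** A method achieves *anytime-valid risk control at level $\delta$* under a given law of the data if

$$
\boxed{\mathbb P(\forall n:\ \rho_n\le\alpha)\ge1-\delta.} \tag{5}
$$

We call $\mathbb P(\exists n:\rho_n>\alpha)$ its *failure probability*.

A rank-based method has the same failure probability for all i.i.d. scores with a continuous distribution. We denote it by $\delta_0$. Our question is how large the failure probability can become under an exchangeable law.

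## 3 Related Work

**Sample-conditional risk control.** Fixed-time guarantees for i.i.d. data are given by Vovk (2012), Bates et al. (2021) and Duchi (2025). Angelopoulos et al. (2025, Chapter 4) discuss why exchangeability of $n+1$ points is insufficient. Marques F. (2025) shows that the long-run coverage of a split conformal set has a Beta law under infinite exchangeability. That result concerns $R_P(\lambda_n)$ and does not control the conditional expectation (2).

**Anytime-valid prediction sets.** The closest work is Hultberg et al. (2026a), whose risk definition and oracle-threshold argument we use. Other i.i.d. constructions appear in Howard and Ramdas (2022), Xu et al. (2024) and Scharfstein and Kuchibhotla (2026). For dependent data, Mineiro and Howard (2023) and Hultberg et al. (2026b) study bands for the running average of past conditional distributions. Our target is the current conditional distribution. For exchangeable data, Berti et al. (2018) obtain asymptotic iterated-logarithm bounds on its distance to the empirical distribution. Those bounds do not give a failure probability for a specified method.

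**Maximal inequalities.** We bound conditional expectations using hinge functions, as in Blackwell and Dubins (1963). The constant $e$ arises from this technique for log-concave tails; see Bentkus (2004), who builds on work of Pinelis. Since Beta laws are log-concave, these ideas already give the factor $e$ for one order statistic at one sample size. The new step here is to retain it for an arbitrary rank-dependent sequence of thresholds, with no loss from a union bound over time. A factor $e$ also occurs in the comparison of i.i.d. and exchangeable predictors by Vovk (2025), which concerns marginal validity.

## 4 Main Results

We first treat the miscoverage loss, then general losses, and finally optimality. All proofs are in Appendix B.

### 4.1 Anytime-Valid Conformal Prediction under Exchangeability

**Intuition.** Suppose a risk $r$ satisfies $\mathbb P(r>\alpha+th)\le\delta_0e^{-t}$ for every real $t$. The convex function $(1+(r-\alpha)/h)_+$ then has mean at most $e\delta_0$. By Jensen's inequality, any conditional expectation of $r$ exceeds $\alpha$ with probability at most $e\delta_0$. For a sequence of risks, no single scale $h$ need work. We construct a scale that changes each time the threshold moves by one rank, in such a way that the exponential bound is preserved.

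**Theorem 4.1.** *Consider a rank-based method with i.i.d. failure probability $\delta_0$. For every infinite exchangeable sequence,*

$$
\mathbb P(\forall n:\ \rho_n\le\alpha)\ge1-e\delta_0. \tag{6}
$$

*For every exchangeable sequence of finite length $N$,*

$$
\mathbb P\Big(\forall n<N:\ \rho_n\le\alpha+\frac{\alpha(n+1)-J_n}{N-n}\Big)\ge1-e\delta_0. \tag{7}
$$

**Corollary 4.2.** *For the miscoverage loss, suppose (3) achieves (5) at level $\delta/e$ for all i.i.d. laws. Then it achieves (5) at level $\delta$ for all infinite exchangeable sequences, with or without a running minimum.*

The corrections need not be monotone or derived from a concentration inequality. In particular, they may be calibrated by an exact computation of $\delta_0$.

The main ingredient is the following statement about i.i.d. data.

**Proposition 4.3.** *For every rank-based method there are $\mathcal R_n$-measurable scales $h_n$, positive whenever $J_n\ge1$, such that for i.i.d. continuous scores and all $t\in\mathbb R$,*

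$$
\mathbb P\big(\exists n:\ J_n\ge1,\ R_P(\lambda_n)>\alpha+th_n\big)\le\delta_0e^{-t}. \tag{8}
$$

The scales are computed by the recursion (11) below, and (8) is an equality at $t=0$. Positive values of $t$ bound the size of violations. Negative values bound the probability of coming close to one.

*Remark 4.4.* For the method (3), the extra term in (7) is at most $(n\gamma_n+\alpha)/(N-n)$. It is negligible relative to $\gamma_n+1/n$ when $n\ll N$. Some such term is necessary. Shuffle $m+1$ known, distinct scores and use the largest of the first $m$ as the only finite threshold. Then $\rho_m=1$ with probability $1/(m+1)$, while $\delta_0=(1-\alpha)^m$.

### 4.2 Anytime-Valid Risk Control for General Losses

General losses do not have the rank structure used above. We can nevertheless keep the factor $e$ for corrections that are stitched together from linear boundaries.

**Theorem 4.5.** *Let $\alpha\le B/2$ and $v=\alpha(B-\alpha)$. Let $a_j,b_j>0$, $j\ge0$, satisfy*

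$$
\sum_j\exp(-2a_jb_j/v)\le\delta.
$$

*Suppose that, for each $n$, either $\gamma_n>\alpha$ or $n\gamma_n\ge a_j+b_jn$ for some $j$. Then (3), with or without a running minimum, has failure probability at most $e\delta$ on every infinite exchangeable sequence.*

**Corollary 4.6.** *For $\alpha\le B/2$, the correction (4), computed with $\delta/e$ in place of $\delta$, achieves (5) at level $\delta$ on every infinite exchangeable sequence.*

*Remark 4.7.* Asymptotic tightness is inherited from the i.i.d. case. If $R_P(\lambda_n)$ converges almost surely, then $\rho_n$ has the same limit. This follows from (2) and dominated convergence for conditional expectations (Durrett, 2019, Section 4.6), since the infinite sequence determines $P$.

### 4.3 Optimality of the Constant

The factor $e$ is already needed for a method that calibrates once.

**Proposition 4.8 (Optimality).** *Let $\alpha\ge1/(m+1)$. Set $\lambda_n=+\infty$ for $n<m$ and $\lambda_n=\max_{i\le m}S_i$ for $n\ge m$, so that $\delta_0=(1-\alpha)^m$. The supremum of the failure probability over infinite exchangeable sequences is at least*

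$$
(1+1/m)^m\,\delta_0.
$$

Letting $m\to\infty$ shows that $e$ cannot be lowered in (6) for any fixed $\alpha$. Taking $\alpha=1-\delta_0^{1/m}$ shows that it cannot be lowered for any fixed $\delta_0\in(0,1/e]$. The method is a running minimum of (3), with $\gamma_m=\alpha$ and $\gamma_n>\alpha$ otherwise, so Corollary 4.2 is also sharp.

If a method may use the numerical values of the scores, i.i.d. validity gives no protection.

**Proposition 4.9.** *For all $\alpha,\delta,\epsilon\in(0,1)$, there is a randomized method for the miscoverage loss with both of the following properties:*

1. *It achieves (5) at level $\delta$ under every i.i.d. law.*
2. *Under a mixture of two i.i.d. laws, $\mathbb P(\rho_n>\alpha\text{ for infinitely many }n)\ge1-\epsilon$.*

## 5 Numerical Examples

The numbers below are evaluations of formulas and involve no simulation.

**Gaussian Random Effect.** Let the data be $S_i=\theta+\varepsilon_i$, where $\theta,\varepsilon_1,\varepsilon_2,\dots$ are independent standard normal variables. Write $z_p$ for the upper $p$-quantile of this law and $\phi$ for its density. Use the trivial set before time $m$. From time $m$ onward, use as threshold $\lambda$ the $J$-th largest of the first $m$ scores, where

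$$
J=\big\lfloor m\alpha-z_\delta\sqrt{m\alpha(1-\alpha)}\big\rfloor .
$$

Then $\delta_0\to\delta$ as $m\to\infty$. With posterior mean $\mu_n=\sum_{i\le n}S_i/(n+1)$, a failure at time $n\ge m$ occurs exactly when

$$
\mu_n+z_\alpha\sqrt{1+1/(n+1)}>\lambda .
$$

Put $\tau=\sqrt{\alpha(1-\alpha)}/\phi(z_\alpha)$. The joint central limit theorem for the sample mean and a sample quantile gives

$$
\sqrt m(\mu_m+z_\alpha-\lambda)\Rightarrow\mathcal N(-\tau z_\delta,\ \tau^2-1).
$$

The process $(\mu_n-\mu_m)_{n\ge m}$ is independent of $\mathcal D_m$ and is a Brownian motion observed at times $1/(m+1)-1/(n+1)$. By the reflection principle, the failure probability therefore tends to

$$
\mathbb P\big(|G_1|+\sqrt{\tau^2-1}\,G_2>\tau z_\delta\big),
$$

where $G_1,G_2$ are independent standard normal variables. For $\alpha=\delta=10\%$, this is about $18\%$. Inflation thus occurs in an ordinary model, at ordinary levels, and at arbitrarily large calibration sizes.

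**Cost of the Adjustment.** For $B=1$ and $\alpha=\delta=10\%$, Corollary 4.6 changes (4) as follows. The correction grows by about 6% at the sizes shown.

| Assumption | $m^*$ | $\gamma_{1000}$ | $\gamma_{10000}$ | $\gamma_{100000}$ |
|---|---|---|---|---|
| i.i.d. | 53 | 0.0338 | 0.0115 | 0.00380 |
| Exchangeable | 71 | 0.0360 | 0.0122 | 0.00402 |

## 6 Conclusion

Anytime-valid control of the sample-conditional risk does not require independence. For rank-based methods, exchangeability costs a factor of at most $e$ in the failure probability, and no smaller constant is valid. The same factor suffices for stitched corrections with general bounded losses. For unrestricted methods, the guarantee can be lost entirely.

We have not determined the exact worst case when both $\alpha$ and $\delta_0$ are fixed, nor the best finite-length term in (7). Betting methods with nonbinary losses and importance-weighted methods are also not covered.

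## A Background: Two Maximal Inequalities

We use three classical facts:

- An infinite exchangeable sequence in a standard Borel space is i.i.d. given a random distribution (de Finetti).
- The order statistics of an i.i.d. continuous sample are independent of its ranks.
- A nonnegative supermartingale started at one ever reaches $x>0$ with probability at most $1/x$ (Ville).

The first lemma is the hinge-function argument with a scale that may change over time.

**Lemma A.1.** *Let $(\mathcal F_n)$ be a filtration and $r_n$ bounded random variables, not necessarily adapted. Let $E_n\in\mathcal F_n$, and let $h_n$ be $\mathcal F_n$-measurable and positive on $E_n$. If $Z\ge(r_n-\alpha)/h_n$ on $E_n$ for every $n$, then*

$$
\mathbb P\big(\exists n:\ E_n\text{ occurs and }\mathbb E[r_n\mid\mathcal F_n]>\alpha\big)\le\int_{-1}^\infty\mathbb P(Z>t)\,dt.
$$

*Proof.* Let $T$ be the first such $n$. On $\{T=n\}\in\mathcal F_n$, Jensen's inequality gives

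$$
1\le\mathbb E\big[(1+(r_n-\alpha)/h_n)_+\mid\mathcal F_n\big]\le\mathbb E[(1+Z)_+\mid\mathcal F_n].
$$

Integrate over $\{T=n\}$ and sum over $n$. This yields $\mathbb P(T<\infty)\le\mathbb E(1+Z)_+$, which is the stated integral. ∎

The second lemma is Wald's exponential bound for a linear boundary, with an explicit exponent.

**Lemma A.2.** *Let $0<\beta<p<1$, $\beta\le1/2$ and $a>0$. If $\xi_i\in[0,1]$ are i.i.d. with mean at least $p$, then*

$$
\mathbb P\Big(\exists n:\ \sum_{i=1}^n\xi_i\le\beta n-a\Big)\le\exp\Big(-2a\int_\beta^p\frac{du}{u(1-u)}\Big).
$$

*Proof.* Let $\sigma$ be the logistic function. Put $l=\sigma^{-1}(\beta)\le0$ and $w=\sigma^{-1}(p)-l$, so that $w$ is the integral in the statement. By convexity, for $\eta\ge0$,

$$
\log\mathbb Ee^{\eta(\beta-\xi_1)}\le K(\eta):=\beta\eta+\log(1-p+pe^{-\eta}).
$$

Since $K(0)=0$ and $K'(\eta)=\sigma(l)-\sigma(l+w-\eta)$,

$$
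K(2w)=\int_0^w\big(2\sigma(l)-\sigma(l+u)-\sigma(l-u)\big)\,du\le0.
$$

The inequality holds because $\sigma'(l+u)\ge\sigma'(l-u)$ for $u\ge0$ and $l\le0$. Hence $\exp(2w\sum_{i\le n}(\beta-\xi_i))$ is a supermartingale, and Ville's inequality gives the result. ∎

## B Derivations

### Proof of Proposition 4.3

The variables $U_i=R_P(S_i)$ are i.i.d. uniform and have the reverse order of the scores. Write

$$
0=U_{0:n}<U_{1:n}<\dots<U_{n:n}
$$

for their order statistics. The risk at time $n$ is $r_n=U_{J_n:n}$. Put $r_n^*=\max_{m\le n}r_m$ and $r_0^*=0$.

*Decomposition into steps.* Define $K_n^-\le K_n$ by

$$
r_{n-1}^*=U_{K_n^-:n},\qquad r_n^*=U_{K_n:n}.
$$

Both indices are $\mathcal R_n$-measurable. Call $(n,j)$ a *step* if $K_n^-\le j<K_n$, and let $A_{n,j}\in\mathcal R_n$ be the event that it is a step. This step starts at $U_{j:n}$ and ends at $U_{j+1:n}$.

Order the steps lexicographically. The first has $j=0$, and each later step starts where its predecessor ended. The steps taken up to time $n$ lead from $0$ to $r_n^*$.

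The method fails if and only if some step starts at or below $\alpha$ and ends above it. At most one step can do so. Since the order statistics at time $n$ are independent of $\mathcal R_n$,

$$
\delta_0=\sum_{n\ge1}\sum_{j=0}^{n-1}\mathbb P(A_{n,j})\,p_{n,j}, \tag{9}
$$

where

$$
p_{n,j}=\mathbb P(U_{j:n}\le\alpha<U_{j+1:n})=\binom nj\alpha^j(1-\alpha)^{n-j}. \tag{10}
$$

*The scales.* Start with $h=0$. At step $(n,j)$, replace the current value $h$ by

$$
h'=\frac{1-\alpha}{n-j}\Big(1+\frac{jh}{\alpha}\Big). \tag{11}
$$

Both $h$ and $h'$ are $\mathcal R_n$-measurable, and $h'>0$. Let $h_n$ be the value after all steps up to time $n$.

*The tail bound.* Fix $t\in\mathbb R$ and suppose the event in (8) occurs. Since $r_n\le r_n^*$, some step ends above $\alpha+th'$. Let $(n,j)$ be the first such step. Either $j=0$, or the preceding step ended at $U_{j:n}\le\alpha+th$. In both cases, $j$ of the variables $U_1,\dots,U_n$ are at most $\alpha+th$ and the other $n-j$ exceed $\alpha+th'$.

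For fixed $h,h'$, this last event depends only on the order statistics. Use their independence from $\mathcal R_n$, and take a union bound over the choices of the $j$ variables. On $A_{n,j}$, the conditional probability of the event given $\mathcal R_n$ is then at most

$$
\binom nj(\alpha+th)_+^{\,j}(1-\alpha-th')_+^{\,n-j}
\le p_{n,j}\exp\Big(\frac{jth}{\alpha}-\frac{(n-j)th'}{1-\alpha}\Big)
=p_{n,j}e^{-t}.
$$

Here $0^0=1$, the inequality uses $(1+x)_+\le e^x$, and the equality is (11). Multiplying by $\mathbb P(A_{n,j})$ and summing gives (8), by (9). ∎

### Proof of Theorem 4.1

First let the sequence have finite length $N$. Let $\pi(i)$ be the rank of $S_i$ among all $N$ scores, counted from the top after breaking ties. By exchangeability, $\pi$ is a uniform permutation, independent of the seed.

Draw uniform order statistics $V_1<\dots<V_N$ independently of everything else, and set $U_i=V_{\pi(i)}$. The $U_i$ are i.i.d. uniform, are independent of the seed, and have the reverse order of the scores. Proposition 4.3 therefore applies to $r_n=U_{J_n:n}$. With $\sup\emptyset=-\infty$, it shows that

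$$
Z=\sup_{n<N:\,J_n\ge1}\frac{r_n-\alpha}{h_n}
$$

satisfies $\mathbb P(Z>t)\le\delta_0e^{-t}$ for all real $t$.

The scales are adapted to $(\mathcal F_n)$ because $\mathcal R_n\subseteq\mathcal F_n$. Apply Lemma A.1 with $E_n=\{J_n\ge1\}$, noting that $r_n=0$ outside $E_n$. We obtain

$$
\mathbb P\big(\exists n<N:\ \mathbb E[r_n\mid\mathcal F_n]>\alpha\big)\le\int_{-1}^\infty\delta_0e^{-t}\,dt=e\delta_0. \tag{12}
$$

It remains to relate this conditional expectation to $\rho_n$. If $J_n\ge1$, the selected score has overall rank at least

$$
J_n+\sum_{i=n+1}^N\mathbf 1\{S_i>\lambda_n\}.
$$

By exchangeability, each indicator has conditional mean $\rho_n$ given $\mathcal F_n$. Since $\mathbb EV_k=k/(N+1)$ and the $V_k$ are independent of the data and the randomization,

$$
\mathbb E[r_n\mid\mathcal F_n]\ge\frac{J_n+(N-n)\rho_n}{N+1}.
$$

If $J_n=0$, both sides vanish. Combining this inequality with (12) and rearranging proves (7).

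For an infinite sequence, let $F_N$ be the complement of the event in (7) for its first $N$ points. If $\rho_n>\alpha$ for some $n$, then $F_N$ occurs for all sufficiently large $N$. Fatou's lemma now gives (6). ∎

### Proof of Theorem 4.5

Rescale so that $B=1$. We may assume $\delta\le1/e$, since the claim is otherwise trivial. It suffices to treat the running minimum $\lambda_n^*$, which has the larger risk. Define

$$
\beta_j=\alpha-b_j,\qquad k_j=\frac{v}{2a_j},\qquad d_j=\frac{2a_jb_j}{v}\ge1,
$$

so that $\beta_j=\alpha-d_jk_j$. Let $P$ be the de Finetti distribution, and put

$$
M_j=\sup\Big\{R_P(\lambda):\ \sum_{i=1}^nL_i(\lambda)\le\beta_jn-a_j\text{ for some }n\Big\}.
$$

By right-continuity, the supremum can be restricted to rational thresholds and $\lambda_{\max}$, so it is measurable.

*One linear boundary.* We claim that

$$
\int_{-1}^\infty\mathbb P(M_j>\alpha+tk_j)\,dt\le e^{1-d_j}. \tag{13}
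$$

Drop the index $j$. If $\beta\le0$, the set defining $M$ is empty and (13) holds. Suppose $\beta>0$, condition on $P$, and fix $p\in(\beta,1)$.

If $\{\lambda:R_P(\lambda)>p\}$ is nonempty, choose a nondecreasing sequence $\lambda^{(q)}$ in this set that eventually dominates each of its elements. By monotonicity of the losses, $\{M>p\}$ is the increasing union over $q$ of the events

$$
\Big\{\exists n:\ \sum_{i=1}^nL_i(\lambda^{(q)})\le\beta n-a\Big\}.
$$

Lemma A.2 bounds each of them. Averaging over $P$ gives

$$
\mathbb P(M>p)\le\exp\Big(-2a\int_\beta^p\frac{du}{u(1-u)}\Big).
$$

Set $c=(1-2\alpha)k/v\ge0$ and substitute $u=\alpha+yk$. Concavity gives $u(1-u)\le v(1+cy)$. At $u=\beta$ this implies $cd<1$, and hence $c<1$. Thus, for $t>-1$,

$$
\mathbb P(M>\alpha+tk)\le\exp\Big(-\int_{-d}^t\frac{dy}{1+cy}\Big)\le e^{1-d}G(t),
$$

where

$$
G(t)=\exp\Big(-\int_{-1}^t\frac{dy}{1+cy}\Big).
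$$

The second inequality uses that the integrand is at least one on $[-d,-1]$. When $\alpha+tk\ge1$, the bound holds because the probability is zero.

Finally, $\frac{d}{dt}[(1+ct)G(t)]=-(1-c)G(t)$ and $G(-1)=1$. Integrating gives $\int_{-1}^\infty G(t)\,dt\le1$, which proves (13).

*Combining the boundaries.* Let $E_n=\{\lambda_n^*<\lambda_{\max}\}$. Outside $E_n$, the risk is at most $\alpha$. On $E_n$, right-continuity shows that $\lambda_n^*$ satisfies the constraint in (3) at some time $m\le n$. In particular $\gamma_m\le\alpha$, so for some $j$,

$$
\sum_{i=1}^mL_i(\lambda_n^*)\le m(\alpha-\gamma_m)\le\beta_jm-a_j.
$$

Let $j(n)$ be the least $j$ for which this holds at some $m\le n$. It is $\mathcal F_n$-measurable, and $R_P(\lambda_n^*)\le M_{j(n)}$. Apply Lemma A.1 with

$$
r_n=R_P(\lambda_n^*),\qquad h_n=k_{j(n)},\qquad Z=\sup_j\frac{M_j-\alpha}{k_j}.
$$

By (2) and (13), the failure probability is at most $\sum_je^{1-d_j}\le e\delta$. ∎

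### Proof of Corollary 4.6

We check that (4) satisfies the condition of Theorem 4.5, using the stitching of Howard et al. (2021). For $n<m^*$, we have $\gamma_n>\alpha$. For $j\ge0$, set

$$
d_j=\log\frac{\pi^2(j+1)^2}{6\delta},\qquad n_j=2^{j+1/2}m^*,\qquad a_j=\sqrt{\frac{vd_jn_j}{2}},\qquad b_j=\sqrt{\frac{vd_j}{2n_j}}.
$$

Then $\sum_j\exp(-2a_jb_j/v)=\sum_je^{-d_j}=\delta$. If $2^jm^*\le n<2^{j+1}m^*$, then

$$
a_j+b_jn\le\frac{2^{1/4}+2^{-1/4}}{\sqrt2}\sqrt{vnd_j}\le1.44\sqrt{vnd_j}\le n\gamma_n.
$$

Theorem 4.5 bounds the failure probability by $e\delta$. Replacing $\delta$ by $\delta/e$ completes the proof. ∎

### Proof of Proposition 4.8

Let the data consist of the scores alone. Choose $q\in(0,1)$ with $1-q<(1-\alpha)(1+1/m)$. Then choose $\epsilon>0$ small enough that

$$
(1-q)\frac{m+\epsilon}{m+\epsilon+1}<1-\alpha.
$$

Draw $\theta$ with density $\epsilon\theta^{-1-\epsilon}$ on $[1,\infty)$. Given $\theta$, generate the scores independently as follows. With probability $q$, the score $S_i$ is uniform on $(1,2)$. Otherwise, $S_i=W_i/(1+W_i)$, where $W_i$ is uniform on $(0,\theta)$.

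With probability $(1-q)^m$, the first $m$ scores are all below one. On this event, let $W=\max_{i\le m}W_i$. The posterior density of $\theta$ is proportional to $\theta^{-m-1-\epsilon}$ on $[\max\{1,W\},\infty)$. Therefore,

$$
1-\rho_m=(1-q)\,\mathbb E[W/\theta\mid\mathcal D_m]\le(1-q)\frac{m+\epsilon}{m+\epsilon+1}<1-\alpha.
$$

The failure probability is thus at least $(1-q)^m$. The assumption on $\alpha$ gives $(1-\alpha)(1+1/m)\le1$, so we can let $1-q$ increase to this value. ∎

### Proof of Proposition 4.9

Let $\lambda_n^0$ be the thresholds of Hultberg et al. (2026a, Theorem 4.1) for the miscoverage loss at level $\delta/2$. They have the form (3) with $\gamma_n=O(\sqrt{n^{-1}\log\log n})$, and they satisfy (5) at level $\delta/2$ under every i.i.d. law.

Define

$$
n_1=1,\qquad n_{j+1}=27^{n_j},\qquad c_j=1-\alpha+n_j^{-1/3}.
$$

Draw independent Bernoulli$(\delta/2)$ variables $\zeta_j$ as the seed. If $\lambda_n^0\in(c_{j+1},c_j]$ and $\zeta_j=1$, set $\lambda_n=c_{j+1}$. In all other cases, set $\lambda_n=\lambda_n^0$.

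*Validity for i.i.d. data.* Fix $P$ and let $\hat\lambda=\min\{\lambda:R_P(\lambda)\le\alpha\}$. With probability at least $1-\delta/2$, all $\lambda_n^0$ are at least $\hat\lambda$. Rounding can then cause a failure only if $\hat\lambda\in(c_{j+1},c_j]$ and $\zeta_j=1$. At most one deterministic $j$ satisfies the first condition. The total failure probability is therefore at most $\delta$.

*Failure under a mixture.* Let the data consist of the scores alone. With probability $1-\epsilon$, draw them i.i.d. uniformly on $(0,1)$. Otherwise, draw them i.i.d. with density $s+1/2$ on $(0,1)$.

Each likelihood ratio of the second law to the first is at least $1/2$. The posterior probability $w_n$ of the second law thus satisfies $w_n\ge\epsilon2^{-n}$. The conditional risk of a threshold $\lambda\in(0,1)$ is

$$
1-\lambda+\tfrac12w_n\lambda(1-\lambda).
$$

Under the uniform component, Hoeffding's inequality and the Borel–Cantelli lemma give $\lambda_n^0\le1-\alpha+n^{-1/3}$ for all large $n$, almost surely. Hence, for large $j$ with $\zeta_j=1$,

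$$
\lambda_{n_j}\le c_{j+1}=1-\alpha+3^{-n_j}.
$$

Since the conditional risk is nonincreasing in the threshold,

$$
\rho_{n_j}\ge\alpha-3^{-n_j}+\tfrac12\epsilon2^{-n_j}c_{j+1}(1-c_{j+1})>\alpha
$$

for all sufficiently large such $j$. Almost surely, $\zeta_j=1$ infinitely often. The uniform component has probability $1-\epsilon$, which proves the claim. ∎
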